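# The Price of a Second State-Representation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is given several state-representations, at least one of which is Markov. When there is only one, the same algorithm has regret of order $\sqrt T$ in the worst case and of order $\log T$ in every fixed MDP. We determine when these two guarantees remain compatible once other representations are added. Let the true MDP be generic, with $n$ states of which $k$ recur under the optimal policy, and require a worst-case regret of order $T^\beta$, where $1/2\le\beta<1$. If a second representation may have $n+k$ states, the regret in this fixed MDP must be of order $T^{1-\beta}$, and this is attained up to logarithmic factors. If all representations have fewer than $n+k$ states, regret $O(\log T)$ is attained, however the wrong ones behave.

## 1 Introduction

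We study the problem introduced by Maillard, Munos and Ryabko [1]. An agent interacts with an unknown environment without resets. It holds finitely many models, each mapping histories to a finite set of states. One of them yields a Markov decision process (MDP), and the others are arbitrary. The regret bound of order $T^{2/3}$ in [1] has since been improved to $\sqrt T$, which is optimal in the worst case. However, the MDPs that show this optimality change with $T$. In any fixed MDP, a learner who knows the right model has logarithmic regret while keeping the worst-case bound. We ask whether the guarantee of [1] can be improved in the same way.

An example shows the difficulty. The true MDP is a bandit whose two arms have means $1/2$ and $0$. A second model also records whether a lamp is lit. Pulling the bad arm sets the lamp by a coin toss, and a lit lamp goes out at a small rate $\lambda$. The lamp is irrelevant, but the learner must consider that the good arm might pay $1/2+2\lambda$ while it is lit. Lighting it would then be worthwhile, and neglecting it would cost about $\lambda T$. Excluding this possibility takes about $\lambda^{-2}$ lit steps, hence about $1/\lambda$ pulls of an arm known to be bad.

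We show that this obstruction can be built on top of almost any MDP, and we find exactly how many states it needs. With one state fewer, no behaviour of the wrong models prevents logarithmic regret.

**Previous work.** Bounds of order $\sqrt T$ for the problem of [1] are proved in [2, 3, 4], and countable sets of models are treated in [5]. These are all worst-case bounds. For a single model, UCRL2 has both $\tilde O(\sqrt T)$ worst-case regret and $O(\log T)$ expected regret in each communicating MDP [6, Theorems 2 and 4].

Trade-offs in which a product of two regrets is at least $T$ are known for bandits [7] and for model selection in contextual bandits [8]. There, small regret is demanded on a family of problems. Here it is demanded for one MDP, whose gaps are fixed. The closest lower bounds are those of [9], for MDPs with possibly unreachable states, and [10], for Markovian bandits with hidden states. Both hide a rewarding state behind a very rare transition, a possibility that a bound on the diameter removes. In our construction all diameters are bounded and the learner knows the bound.

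Our algorithm borrows three ideas: exploring only when plausible hypotheses disagree [11], testing each model conditionally on the state of each rival [12, 13], and running UCRL2 on a model until a reward test fails [1].

**Contribution.** Theorem 1 shows that, with two models of at most $n+k$ states, worst-case regret $U$ forces regret of order $T/U$ in the given MDP. Thus a strategy with the guarantee of [1] cannot go below $T^{1/3}$, and one with the guarantee of [2, 4] cannot go below $\sqrt T$, up to logarithms. Theorem 2 shows that both the trade-off and the number $n+k$ are sharp. If all transition probabilities are positive, then $k=n$. In that case one redundant binary feature rules out logarithmic regret, while arbitrary wrong models with $2n-1$ states do not.

**Outline.** Section 2 fixes the notation. Section 3 presents the construction, the algorithm and the two theorems, which are discussed in Section 4. Sections 5 and 6 contain the proofs.

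## 2 Notation and definitions

Observations lie in a measurable space. There are $A\ge2$ actions, and rewards lie in a finite set $\mathcal R\subset[0,1]$. The history at time $t$ is $h_t=(o_1,a_1,r_1,\dots,o_t)$.

**Environments.** An environment specifies the law of $o_1$ and the law of $(r_t,o_{t+1})$ given $(h_t,a_t)$. A strategy chooses $a_t$ from $h_t$, possibly at random.

**Models.** A model $\phi$ is a measurable map from histories to a finite set $\mathcal S_\phi$. An MDP $N$ is a kernel $N(r,s'\mid s,a)$. Its diameter $D(N)$ is the maximum, over pairs of states, of the least expected time needed to go from the first to the second. It is communicating if $D(N)<\infty$.

**Definition 1.** A model $\phi$ is *Markov with MDP $N$* if, given $(h_t,a_t)$, the pair $(r_t,\phi(h_{t+1}))$ has law $N(\cdot\mid\phi(h_t),a_t)$.

**Gaps.** For a communicating MDP $N$ there are a number $\rho$ and a function $b$ such that the gaps

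$$g(s,a):=\rho+b(s)-\sum_{r,s'}N(r,s'\mid s,a)\big(r+b(s')\big)\quad\text{satisfy}\quad\min_a g(s,a)=0\ \text{ for all } s. \tag{1}$$

In every solution, $\rho$ is the optimal average reward [15, Chapters 8 and 9]. Along a trajectory,

$$\rho-r_t=g(s_t,a_t)+b(s_{t+1})-b(s_t)+\zeta_t, \tag{2}$$

where $\zeta_t$ is a martingale difference whose conditional range has length at most $1+\max b-\min b$. Summing (2) along a fastest route between two states gives $\max b-\min b\le D(N)$, so $g\le D(N)+1$. We fix one solution with $\min b=0$ for each MDP, and call an action *optimal* if its gap is zero.

A *bisimulation* is an equivalence relation on states such that, under each action, equivalent states give the same law to the pair (reward, class of the next state) [14].

**Definition 2.** A communicating MDP $M$ is *regular* if:

1. its only bisimulation is equality;
2. each state $s$ has exactly one optimal action $\pi(s)$, and $\pi$ has a single recurrent class $K$;
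3. for some $s\in K$, the variable $r+b(s')$ is not constant under $M(\cdot\mid s,\pi(s))$.

We write $n$ for the number of states of $M$, and $k=|K|$.

The conditions say that no state is redundant, there are no ties, and there is some noise. They do not depend on the choice of $b$, by Lemma 1 below. If $|\mathcal R|\ge2$, Lebesgue-almost every MDP on $n$ states is regular, with $k=n$.

## 3 Main results

Fix $J$, $S$ and $D\ge1$. A *problem* consists of an environment and $J$ models $\phi_1,\dots,\phi_J$, not necessarily distinct, with at most $S$ states each. At least one model is Markov with an MDP of diameter at most $D$. The learner is given the models. Its regret is

$$\Delta(T):=T\rho-\mathbb E\sum_{t=1}^T r_t .$$

By (2), $\rho$ is the best average reward of any strategy in the environment, so it is the same for all Markov models. For a given strategy we compare two quantities:

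- $W(T)$ is the supremum of $\Delta(T)$ over all problems;
- $\Delta_M(T)$ is the supremum of $\Delta(T)$ over the problems in which some model is Markov with the fixed MDP $M$.

### 3.1 The lower bound

Let $M$ be regular, and put $\xi(s,r,s'):=r+b(s')-b(s)-\rho$. This variable has mean zero under $M(\cdot\mid s,\pi(s))$. For small $\lambda,\theta\ge0$ we define an MDP $N_{\lambda,\theta}$ with $n+k$ states. These are the pairs $(s,0)$ for all $s$, and $(s,1)$ for $s\in K$. The second coordinate is the *flag*. A step is *routine* if $s\in K$ and $a=\pi(s)$.

- In a routine step with flag 0, $(r,s')$ has law $M(\cdot\mid s,a)$ and the flag stays 0.
- In a routine step with flag 1, $(r,s')$ has probability $M(r,s'\mid s,a)\,(1+\theta\xi(s,r,s'))$. Independently, the flag drops to 0 with probability $\lambda$.
- In any other step, $(r,s')$ has law $M(\cdot\mid s,a)$. The new flag is a fair coin toss if $s'\in K$, and is 0 otherwise.

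The learner observes the state of $N_{\lambda,\theta}$. The model $\phi_1$ forgets the flag, and $\phi_2$ keeps it. When $\theta=0$, the model $\phi_1$ is Markov with MDP $M$, for every $\lambda$.

**Theorem 1 (Lower bound).** *Let $M$ be regular. There are constants $D_0,c_1,c_2>0$, depending only on $M$, such that the following holds whenever $J\ge2$, $S\ge n+k$ and $D\ge D_0$. For every $T$ and every $U\ge\sqrt T$, any strategy with $W(T)\le U$ satisfies*

$$\Delta_M(T)\ \ge\ c_1\frac TU-c_2 .$$

The proof is in Section 5. The strategy may know $T$, $D$ and $M$.

**Remark.** The environment need not depend on $T$ either. There is one environment, in which $\phi_1$ is Markov with MDP $M$, with the following property. Any strategy with $W(T)\le U(T)$ for all $T$, where $U(T)\ge\sqrt T$, has regret at least $c_1'T/(U(T)\ln^2T)-c_2'$ in it for all $T\ge2$. This is proved in Section 5.4.

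### 3.2 The Unanimity algorithm

The algorithm takes the horizon $T\ge2$, the bound $D$ and a parameter $\varepsilon\in[T^{-1/2},1]$. Set

$$H:=3S,\qquad L:=\ln(6JS^6A|\mathcal R|T),\qquad C:=68^2D^2S^2A\ln T .$$

**Probes.** A probe consists of $H$ independent, uniformly random actions. For an ordered pair $(j,i)$, possibly with $i=j$, the *pair state* at history $h$ is $(\phi_j(h),\phi_i(h))$. We keep the following counts over completed probes:

- $\nu_{ji}(x)$ counts the probes started in pair state $x$;
- $\nu_{ji}(x,\ell,y)$ counts those among them that were in pair state $y=(y_1,y_2)$ after $\ell$ steps, for $0\le\ell<H$;
- $\nu_{ji}(x,\ell,y,a,r,s')$ counts those in which, moreover, the next action, reward and $\phi_j$-state were $a,r,s'$.

**Hypotheses.** A hypothesis is a pair $(j,N)$, where $N$ is an MDP on $\mathcal S_{\phi_j}$ with $D(N)\le D$. It is *plausible* if, for all $i,x,\ell,y,a,r,s'$,

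$$\Big|\nu_{ji}(x,\ell,y,a,r,s')-\tfrac1A N(r,s'\mid y_1,a)\,\nu_{ji}(x,\ell,y)\Big|\le\sqrt{L\,\nu_{ji}(x)} . \tag{3}$$

At time $t$ it *recommends* the actions that are optimal in $N$ at $\phi_j(h_t)$.

**Runs.** A run with target $w$ is tested after each step, except in the middle of a probe. If it has lasted $t$ steps, of which $p$ belong to probes, it is stopped when its total reward is less than

$$wt-\sqrt{Ct}-(D+1)p . \tag{4}$$

> **Phase 1.** Repeat until $\lceil L^2/\varepsilon\rceil$ probes have been made: if some action is recommended by all plausible hypotheses, play it; otherwise, make a probe.
>
> **Phase 2.** For $z=1,\ 1-\varepsilon,\ 1-2\varepsilon,\dots$ do:
>
> 1. *Default run, with target $z$.* Repeat: if the current pair state $x$ of some pair $(j,i)$ has $\nu_{ji}(x)<L^2$, make a probe; otherwise, play an action recommended by a plausible hypothesis with the fewest states.
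> 2. *Audits, with target $z+\varepsilon$.* For $j=1,\dots,J$, run a fresh copy of UCRL2 on $\phi_j$, with confidence parameter $T^{-3}$.

*Figure 1: The Unanimity algorithm. Counts are never reset. If no hypothesis is plausible, any action counts as recommended.*

### 3.3 Regret analysis

**Theorem 2 (Matching upper bounds).** *Let $B:=c\,L^2\big(JD^2S^2A/\varepsilon+J^2DS^3\big)$, where $c$ is a numerical constant. The Unanimity algorithm satisfies:*

*(i) $W(T)\le3\varepsilon T+B$.*

*Moreover, for every regular $M$ with $n\le S$ and $D(M)\le D$, and all $T\ge T_0(M,J,S,D)$:*

*(ii) $\Delta_M(T)\le B$;*

*(iii) if $S<n+k$, then $\Delta_M(T)\le c'JL$, where $c'$ depends only on $M$, $S$ and $D$.*

The proof is in Section 6. The algorithm does not know $M$, $n$ or $k$. Taking $\varepsilon=T^{\beta-1}$ and combining the two theorems gives the threshold.

**Corollary.** *Let $M$ be regular, $J\ge2$, $D\ge D_0$ and $1/2\le\beta<1$. Among strategies with $W(T)=\tilde O(T^\beta)$, the best attainable order of $\Delta_M(T)$ is*

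$$O(\log T)\quad\text{if } n\le S<n+k,\qquad\qquad\tilde\Theta(T^{1-\beta})\quad\text{if } S\ge n+k .$$

## 4 Discussion and outlook

**Intuition.** A wrong model that passes the tests (3) must resemble the true MDP with some of its states split into copies. Suppose that some state of $K$ is not split. Each visit to it erases whatever else the model remembers, so a costly action can affect only the near future, and a small change in rewards cannot repay it. If all of $K$ is split, the model can store a bit for an arbitrarily long time under optimal play. An arbitrarily small change can then repay a fixed cost. Splitting all of $K$ takes $n+k$ states.

**Regret.** The bound of [1] involves only the size of the true model. Our results show that, in a fixed MDP, the sizes of the other models decide between logarithmic and polynomial regret. In the environments $N_{\lambda,0}$ where this regret is incurred, both models are in fact Markov. The learner pays for the possibility that the smaller one is not.

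**Assumptions.** Unlike the algorithm of [1], ours uses $T$ and a bound on the diameter. It serves to show that Theorem 1 is sharp, and we make no claim of computational efficiency. The constants $T_0$ and $c'$ come from a compactness argument and are not explicit. Above the threshold, the upper and lower bounds differ by logarithmic factors.

**What happens with ties?** The threshold is proved only for regular MDPs. With several optimal actions, the learner may be able to set a stored bit at no cost. We do not know how many states the obstruction needs in that case.

## 5 Proof of Theorem 1

We first bound the diameter of $N_{\lambda,\theta}$. We then show that raising the flag pays when $\theta$ is a suitable multiple of $\lambda$, and that detecting this takes many suboptimal actions. All constants in this section depend only on $M$, and $\rho,b,g$ refer to $M$.

Let $m:=1+\max b$, so that $|\xi|\le m$ and $g\le m$. Let $g_{\min}$ be the smallest positive gap. For $s\in K$, let $v(s)\le m^2$ be the mean of $\xi^2$ under $M(\cdot\mid s,\pi(s))$. Let $\bar v$ be the average of $v$ under the stationary law of $\pi$. By regularity, $\bar v>0$. Set

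$$\kappa:=(4m+4)/\bar v,\qquad\theta:=\kappa\lambda .$$

We take $0<\lambda\le\lambda_0$, where $\lambda_0\le1/2$ is small enough for the steps below and ensures $\theta m\le1/2$.

### 5.1 The diameter

The MDP $N_{0,0}$ is communicating. Indeed, its first coordinate can be steered as in $M$. A suboptimal action, followed by $\pi$ until the state is in $K$, produces a coin toss. After the toss, $\pi$ reaches every state of $K$ without changing the flag.

For each target state, fix a stationary policy that minimizes the expected hitting times in $N_{0,0}$. These times solve a nonsingular linear system, so they are continuous in the transition probabilities. Hence, for small $\lambda_0$, both $N_{\lambda,0}$ and $N_{\lambda,\theta}$ have diameter at most

$$D_0:=1+\max\{D(M),D(N_{0,0})\}.$$

Both therefore define problems, with $\phi_2$ repeated if $J>2$.

### 5.2 The average reward of the alternative

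Let $I_t$ indicate that step $t$ is routine with flag 1. In $N_{\lambda,\theta}$,

$$\mathbb E\big[r_t+b(s_{t+1})-b(s_t)\mid h_t,a_t\big]=\rho-g(s_t,a_t)+\theta v(s_t)I_t . \tag{5}$$

Consider the policy that plays a suboptimal action in the states $(s,0)$ with $s\in K$, and follows $\pi$ elsewhere. Its trajectory splits into cycles, each made of a period with flag 0 and a period with flag 1. The first period contains two suboptimal actions on average, and its expected length is at most a constant $c_0$. The second has expected length $1/\lambda$.

Let $\psi$ solve the Poisson equation of $\pi$ on $K$:

$$v(s)-\bar v=\psi(s)-\sum_{r,s'}M(r,s'\mid s,\pi(s))\,\psi(s').$$

The factor $1+\theta\xi$ changes the mean of $\psi(s')$ by at most $\theta m\|\psi\|_\infty$. Summing over a period with flag 1, from any initial state, we get for small $\lambda_0$

$$\mathbb E\sum v(s_t)\ \ge\ \frac{\bar v}\lambda-(2+\kappa m)\|\psi\|_\infty\ \ge\ \frac{\bar v}{2\lambda}.$$

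Thus, given the past, the sum of $\theta v(s_t)I_t-g(s_t,a_t)-\lambda$ over a cycle has mean at least

$$\frac{\kappa\bar v}2-2m-\lambda\Big(c_0+\frac1\lambda\Big)=1-\lambda c_0\ \ge\ 0 .$$

By (5) and the renewal-reward theorem for finite Markov chains, the optimal average reward of $N_{\lambda,\theta}$ is at least $\rho+\lambda$.

### 5.3 Change of measure

Fix a strategy and start at $(s,0)$ with $s\in K$. Write $\mathbb E$ for expectations in $N_{\lambda,0}$ and $\mathbb E'$ for those in $N_{\lambda,\theta}$. Let $X$ be the number of steps $t\le T$ with $a_t\ne\pi(s_t)$, and let $Y:=\sum_{t\le T}I_t$.

At the start, and after each coin toss, the state is in $K$. It stays there with no toss until a suboptimal action is played. So there are at most $X$ tosses. Each drop of the flag in a routine step follows its own toss, and the expected number of such drops is $\lambda\mathbb EY$. Hence

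$$\lambda\,\mathbb EY\le\mathbb EX . \tag{6}$$

The two MDPs differ only in steps with $I_t=1$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of such a step is at most $\theta^2m^2$. By the chain rule and (6), the divergence between the laws of the trajectories is at most $\theta^2m^2\mathbb EY\le\kappa^2m^2\lambda\mathbb EX$. Pinsker's inequality gives

$$\mathbb E'Y\le\mathbb EY+T\kappa m\sqrt{\lambda\mathbb EX}.$$

By (5), the expected total reward in $N_{\lambda,\theta}$ is at most $T\rho+\theta m^2\mathbb E'Y+m$. Put $c:=\kappa^2m^3$. As $\kappa m\ge4$, we have $c\ge\kappa m^2\ge m\ge1$. Using Section 5.2 and (6), we obtain

$$W(T)\ \ge\ \lambda T-\kappa m^2\lambda\,\mathbb E'Y-m\ \ge\ \lambda T\big(1-c\sqrt{\lambda\mathbb EX}\big)-c\,(\mathbb EX+1). \tag{7}$$

### 5.4 Tuning the rate of the flag

By (2), $\Delta_M(T)\ge-m$. If $16U/T>\lambda_0$, the theorem therefore holds with a large enough $c_2$. Otherwise, take any $\lambda\in[8U/T,16U/T]$.

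If $\lambda(\mathbb EX+1)\le1/(4c^2)$, then (7) and $U\ge\sqrt T$ give $W(T)\ge4U-T/(32U)>U$, a contradiction. Hence

$$\mathbb EX\ge\frac{T}{64c^2U}-1 . \tag{8}$$

In $N_{\lambda,0}$, the model $\phi_1$ is Markov with MDP $M$, and by (2) the regret is at least $g_{\min}\mathbb EX-m$. This proves Theorem 1. ∎

For the remark, let the environment draw a hidden integer $i\ge1$ with probability $1/(i(i+1))$ and then run $N_{2^{-i},0}$. The conditional law of $(r_t,s_{t+1})$ does not depend on $i$, so $\phi_1$ is still Markov with MDP $M$. When $16U(T)/T\le\lambda_0$, the interval $[8U(T)/T,16U(T)/T]$ contains some $2^{-i}$ with $1\le i\le\log_2T$. Applying (8) to that component gives the claim. The other case is again absorbed in the additive constant.

## 6 Proof of Theorem 2

We first show that a small plausible hypothesis recommends the right action. We then state the confidence bounds and add up the regret of the two phases. Throughout, $j^\star$ is the index of a Markov model of diameter at most $D$, and $s_t=\phi_{j^\star}(h_t)$.

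### 6.1 Hypotheses with fewer than $n+k$ states

The first lemma is a special case of the description of the solutions of (1) in [16]. We include a proof.

**Lemma 1.** *Suppose that, for some solution $b$ of (1), each state has exactly one action $\pi(s)$ of zero gap, and $\pi$ has a single recurrent class. Then every solution differs from $b$ by a constant.*

*Proof.* Let $b'$ be another solution, with gaps $g'$, and put $d=b'-b$. Then

$$g'(s,a)-g(s,a)=d(s)-\mathbb E[d(s')\mid s,a].$$

If $s$ minimizes $d$, take $a=\pi(s)$. The left side is nonnegative, so all successors of $s$ under $\pi$ minimize $d$.

If $s$ maximizes $d$, take $a$ with $g'(s,a)=0$. The left side is nonpositive and the right side is nonnegative, so both vanish. Thus $a=\pi(s)$, and all successors of $s$ under $\pi$ maximize $d$.

The minimizers and the maximizers therefore form two sets closed under $\pi$. Both contain the recurrent class, so $d$ is constant. ∎

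**Lemma 2.** *Let $M$ be regular and $N$ communicating, each with at most $S$ states. Consider a random sequence $(s_0,u_0,a_0,r_0,\dots,s_H,u_H)$ with fixed $(s_0,u_0)$. Suppose that for each $\ell<H$, given $(s_\ell,u_\ell)$, the action $a_\ell$ is uniform, and that given $(s_\ell,u_\ell,a_\ell)$,*

$$(r_\ell,s_{\ell+1})\sim M(\cdot\mid s_\ell,a_\ell),\qquad(r_\ell,u_{\ell+1})\sim N(\cdot\mid u_\ell,a_\ell).$$

*Then there is a map $\sigma$ from the states of $N$ onto those of $M$ such that $\sigma(u_0)=s_0$ and, for all $u,a$,*

$$(r,u')\sim N(\cdot\mid u,a)\quad\Longrightarrow\quad(r,\sigma(u'))\sim M(\cdot\mid\sigma(u),a). \tag{9}$$

*Proof.* We use partition refinement on the disjoint union of the two state sets. Let all states be $\sim_0$-equivalent. Let two states be $\sim_{d+1}$-equivalent if, under each action, they give the same law to (reward, $\sim_d$-class of the next state). Each relation refines the previous one. As there are at most $2S$ states, the relations coincide for $d\ge2S$, and their common value $\sim$ is a bisimulation.

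We claim that $s\sim_{H-\ell}u$ whenever $(s,u)$ has positive probability at step $\ell$. This is trivial for $\ell=H$. For $\ell<H$, conditioning on $(s,u)$ and on any action $a$ gives a coupling of $M(\cdot\mid s,a)$ and $N(\cdot\mid u,a)$. In this coupling the rewards are equal and, by backward induction, the next states are $\sim_{H-\ell-1}$-equivalent. This proves the claim.

Since $N$ is communicating, each of its states $u$ has positive probability at some step $\ell<S$. As $H-\ell\ge2S$, we get $u\sim\sigma(u)$ for some state $\sigma(u)$ of $M$. This state is unique, because the restriction of $\sim$ to $M$ is a bisimulation of $M$. In particular, $\sigma(u_0)=s_0$. The classes of $\sim$ are the sets $\{s\}\cup\sigma^{-1}(s)$, which gives (9). By (9), the image of $\sigma$ is closed under all actions, so $\sigma$ is onto. ∎

**Lemma 3.** *For each regular $M$ there is $\delta=\delta(M,S,D)>0$ with the following property. Suppose that $(j^\star,M)$ and $(j,N)$ are plausible, that $N$ has fewer than $n+k$ states, and that $\nu_{j^\star j}((s,u))\ge L/\delta^2$. Then $\pi(s)$ is the only optimal action of $N$ at $u$.*

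*Proof.* Let $\mu$ be the empirical law of the sequences $(s_0,u_0,a_0,r_0,\dots,s_H,u_H)$ seen in the probes started at $(s,u)$. Divide the inequalities (3), for $(j^\star,j)$ and for $(j,j^\star)$, by the number of these probes. They then say that $\mu$ satisfies the hypotheses of Lemma 2, written as identities between joint probabilities, up to an error $\delta$.

Suppose that no $\delta$ works. Then there are counterexamples $(\mu_q,N_q)$ whose errors tend to zero. Passing to a subsequence, we may assume that the state set of $N_q$ and the pair $(s,u)$ are fixed, and that $\mu_q\to\mu$ and $N_q\to N$.

Since $D(N_q)\le D$, every nonempty proper subset of states can be left, from some state and by some action, with probability at least $1/D$. This property passes to the limit, so $N$ is communicating. Lemma 2 now gives a map $\sigma$ with $\sigma(u)=s$.

By (9), $(\rho,b\circ\sigma)$ solves (1) for $N$, and its only policy with zero gaps is $\pi\circ\sigma$. The image under $\sigma$ of a recurrent class of $\pi\circ\sigma$ is closed under $\pi$, so it contains $K$. If there were two recurrent classes, each state of $K$ would have at least two preimages. As $\sigma$ is onto, $N$ would then have at least $n+k$ states. Hence there is a single recurrent class, and Lemma 1 applies to $N$.

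The chosen solutions $(\rho_q,b_q)$ of (1) for $N_q$ are bounded, and each limit point solves (1) for $N$. By Lemma 1, the gaps of $N_q$ at $u$ converge to $g(s,\cdot)$. For large $q$, every action other than $\pi(s)$ thus has a positive gap in $N_q$ at $u$. So $\pi(s)$ is the only optimal action there, a contradiction. ∎

### 6.2 Confidence bounds

We use the following guarantee [6, Theorem 2]. Consider an MDP with at most $S$ states and diameter at most $D$, where $D\ge1$. From any initial state, UCRL2 with confidence parameter $\delta'$ collects at least

$$\rho t-34DS\sqrt{At\ln(t/\delta')}$$

in $t$ steps, with probability at least $1-\delta'$. Dependence between a reward and the next state is harmless in its proof, with Azuma's inequality in place of Hoeffding's for the sum of rewards.

Let $\Omega$ be the event that, up to time $T$:

- (a) the true hypothesis is always plausible;
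- (b) each audit of $\phi_{j^\star}$ collects at least $\rho t-\sqrt{Ct}$ in its first $t$ steps, for all $t$;
- (c) for all $t$, the sum of the terms $\zeta$ of (2) over any interval of $t$ steps is at most $(D+1)\sqrt{2t\ln T}$.

For the true hypothesis, the difference in (3) is a martingale indexed by the probes started at $x$, with increments in an interval of length 1. There are at most $3JS^6A|\mathcal R|$ tests and $T$ values of the count. By the Azuma–Hoeffding inequality, (a) fails with probability at most $6JS^6A|\mathcal R|Te^{-2L}\le1/T$.

The guarantee above gives (b), and Azuma–Hoeffding gives (c), each with a union bound over at most $T^2$ events of probability at most $T^{-3}$. Thus $\mathbb P(\Omega^c)\le3/T$, and $\Omega^c$ contributes $O(D)$ to each expectation below. Here and below, $O(\cdot)$ hides only numerical constants, and $B_0:=B/c$.

### 6.3 Regret in the first phase

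Phase 1 contains at most $2L^2/\varepsilon$ probes. Each probe of Phase 2 increases a count $\nu_{ji}(x)$ that was below $L^2$, so that phase contains at most $2J^2S^2L^2$ probes. The total number $P$ of steps spent in probes therefore satisfies $(D+1)P=O(B_0)$.

On $\Omega$, an action recommended by all plausible hypotheses has zero gap in the true MDP. By (2) and optional stopping, the expected regret of Phase 1 is $O(B_0)$ in every problem.

**Proof of (iii).** Let the true MDP be $M$, and let $S<n+k$. If a probe starts at time $t$ in Phase 1, some plausible $(j,N)$ does not recommend $\pi(s_t)$. On $\Omega$, Lemma 3 shows that the current pair state $x$ of $(j^\star,j)$ has $\nu_{j^\star j}(x)<L/\delta^2$. The probe increases this count. So there are at most $JS^2(L/\delta^2+1)$ probes.

For large $T$ this number is less than $L^2$, and Phase 2 never starts on $\Omega$. By (2),

$$\Delta_M(T)\le(D+1)HJS^2\big(L/\delta^2+1\big)+O(D),$$

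which proves (iii).

### 6.4 Regret in the second phase

A run with a nonpositive target is never stopped, so $z$ takes at most $3/\varepsilon$ values.

Consider a run with target $w$ and $p$ probe steps. Let $t$ be its length at the last test it passed, or 0 if there is none. At most $H$ steps follow that test. For any $\eta>0$ we have $\sqrt{Ct}\le\eta t+C/(4\eta)$. By (4), the sum of $\rho-r$ over the run is therefore at most

$$(\rho-w+\eta)\,t+\frac C{4\eta}+(D+1)p+H . \tag{10}$$

There are $J+1$ kinds of run: the default runs and the audits of each model. Below, the values of $\eta$ used for the runs of one kind are at least $\varepsilon$ and are spaced by $\varepsilon$. Their reciprocals sum to at most $(1+\ln(3/\varepsilon))/\varepsilon\le L/\varepsilon$. The last three terms of (10), summed over the runs, are then at most

$$(J+1)\Big(\frac{CL}{4\varepsilon}+\frac{3H}\varepsilon\Big)+(D+1)P=O(B_0). \tag{11}$$

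**Proof of (i).** On $\Omega$, an audit of $\phi_{j^\star}$ with target at most $\rho$ is never stopped, by (b). A value $z<1$ is reached only after the audit of $\phi_{j^\star}$ with target $z+2\varepsilon$ has been stopped. Hence every target used satisfies $w>\rho-2\varepsilon$.

Apply (10) with $\eta=w-\rho+3\varepsilon>\varepsilon$. The first terms sum to at most $3\varepsilon T$, and the others are bounded by (11). Adding the regret of Phase 1 proves (i).

**Proof of (ii).** Let the true MDP be $M$, and let $T$ be so large that $L\ge\delta^{-2}$. On $\Omega$, a plausible hypothesis with the fewest states has at most $n<n+k$ states. A default run follows it only when all current pair states have count at least $L^2\ge L/\delta^2$. By Lemma 3, default runs play $\pi(s_t)$ outside probes. By (2) and optional stopping, their total expected regret is at most

$$(D+1)\,\mathbb EP+3D/\varepsilon+O(D)=O(B_0).$$

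It remains to bound the audits. On $\Omega$, by (2) and (c), the first $t$ steps of a default run collect at least

$$\rho t-(D+1)p-D-(D+1)\sqrt{2t\ln T}\ \ge\ \rho t-(D+1)p-\sqrt{Ct},$$

where $p$ is the number of probe steps among them. So a default run with target $z\le\rho$ is never stopped, and every audit has target $w>\rho+\varepsilon$.

Apply (10) to the audits with $\eta=w-\rho$. The first term vanishes, and the others are bounded by (11). Adding the regret of Phase 1 proves (ii). ∎
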